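# The Undecidability of Unification Modulo Two Rules of σ

Claude

*Autonomous unpublished manuscript*

**Definition 1.** The *expressions* of the calculus of explicit substitutions [1, 5] have two sorts, terms and substitutions:

$$a ::= X \mid \mathtt 1 \mid (a\ a) \mid \lambda a \mid a[s] \qquad\qquad s ::= S \mid id \mid {\uparrow} \mid a.s \mid s\circ s$$

Here $X$ and $S$ are unknowns. We write ${\Uparrow}s$ for $\mathtt 1.(s\circ{\uparrow})$. The system $\sigma$ has twelve rules. The five on the left are called *structural*.

$$\begin{array}{ll@{\qquad}ll}
\text{App} & (a\ b)[s]\to(a[s]\ b[s]) & \text{VarCons} & \mathtt 1[a.s]\to a\\
\text{Abs} & (\lambda a)[s]\to\lambda(a[{\Uparrow}s]) & \text{ShiftCons} & {\uparrow}\circ(a.s)\to s\\
\text{MapEnv} & (a.s)\circ t\to a[t].(s\circ t) & \text{Id} & a[id]\to a\\
\text{Clos} & a[s][t]\to a[s\circ t] & \text{IdL} & id\circ s\to s\\
\text{AssEnv} & (s\circ t)\circ u\to s\circ(t\circ u) & \text{IdR} & s\circ id\to s\\
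 & & \text{VarShift} & \mathtt 1.{\uparrow}\to id\\
 & & \text{SCons} & \mathtt 1[s].({\uparrow}\circ s)\to s
\end{array}$$

A *problem* is a finite set of equations, each between two expressions of the same sort. For $R\subseteq\sigma$, an *$R$-solution* is an instantiation of the unknowns that makes the two sides of each equation equal in the congruence generated by $R$. *$R$-unification* is the question whether a given problem has an $R$-solution. Unless we say otherwise, expressions are untyped and unknowns of both sorts are allowed.

*Remark 1.* Dowek [4] proved that unification stays undecidable when the rule Beta is removed from $\lambda\sigma$. We determine how many more rules can be removed. With unknowns of both sorts, Abs and Clos suffice for undecidability, with or without simple types (Proposition 4). Without types this is optimal, as unification modulo any single rule is decidable (Corollary 2). We also classify, without types, all 32 sets of structural rules (Corollary 1). In the setting of [4], with simple types and term unknowns only, three rules suffice (Proposition 6).

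**Definition 2.** A *word system* is a finite set of constraints $u=v$ and $|u|=|v|$, where $u$ and $v$ are words made of variables and of two letters $\alpha,\beta$. A solution assigns words of $\{\alpha,\beta\}^*$ to the variables so that all the constraints hold.

**Proposition 1.** *Solvability of word systems is undecidable.*

*Proof.* This is a theorem of Gambhir [7]. See also [12]. ∎

**Proposition 2.** *Suppose that from each word system $W$ with non-empty sides one can compute a problem $P_W$ such that*

1. *if $W$ has a solution in non-empty words, then $P_W$ has an $R$-solution;*
2. *if $P_W$ has an $R$-solution, then $W$ has a solution.*

*Then $R$-unification is undecidable.*

*Proof.* Given any word system, erase a set of its variables in every possible way. Delete the constraints with two empty sides, and discard the systems in which a constraint has exactly one empty side. If the given system is solvable, some remaining $W$ has a solution in non-empty words. Any solution of a remaining $W$ gives a solution of the given system. So the given system is solvable if and only if some $P_W$ has an $R$-solution. ∎

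**Definition 3.** For $w\in\{\alpha,\beta,\sharp\}^*$, let $\pi w$ be $w$ with the letters $\sharp$ erased, and let $\|w\|=|\pi w|$. For a natural number $n$, let $\|n\|=n$.

In the algebra $\mathcal M$, a substitution is a word over $\{\alpha,\beta,\sharp\}$, and a term is either such a word or a natural number. The operations are as follows.

- $\mathtt 1$, $id$ and $\uparrow$ are the empty word $\varepsilon$, and $\circ$ is concatenation.
- $(a\ b)=a$, and $\lambda a$ is the number $\|a\|$.
- If $a$ is a number, then $a[s]=a+\|s\|$. The word $a.s$ is $\alpha s$ if $a=\|s\|$, and $\sharp s$ otherwise.
- If $a$ is a word, then $a[s]=as$. Write $a=a'z$ and $s=s'z$, where $z$ is the longest common suffix. Then $a.s=f(a',s')\,z$, where $f(\varepsilon,\varepsilon)=\varepsilon$, $f(\varepsilon,\alpha\sharp)=\beta$, and $f(a',s')=\sharp s'$ in all other cases.

**Proposition 3.** *$\mathcal M$ satisfies the ten rules other than VarCons and ShiftCons. In $\mathcal M$, if $a.s=s$ then $a$ is the word $s$.*

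*Proof.* App, Clos, AssEnv, Id, IdL and IdR are immediate. VarShift and SCons follow from $f(\varepsilon,\varepsilon)=\varepsilon$. Since $\|{\Uparrow}s\|=\|f(\varepsilon,s)\|=\|s\|$, both sides of Abs are the number $\|a\|+\|s\|$.

For MapEnv, replace $(a,s)$ by $(a[t],st)$. If $a$ is a number, the truth of $a=\|s\|$ does not change. If $a$ is a word, $a'$ and $s'$ do not change and $z$ becomes $zt$. In both cases $t$ is appended to $a.s$.

Finally, $a.s$ is longer than $s$ when $a$ is a number, and $f(a',s')=s'$ only when $a'=s'=\varepsilon$. ∎

**Proposition 4.** *Let $R\subseteq\sigma$ contain neither VarCons nor ShiftCons. Suppose that $R$ contains*

- *(a) Abs and Clos, or*
- *(b) Abs, MapEnv and AssEnv.*

*Then $R$-unification, with unknowns of both sorts, is undecidable. The same holds in the simply typed calculus.*

*Proof.* We use Proposition 2. Let

$$p=(\lambda\mathtt 1).{\uparrow},\qquad q=(\lambda\mathtt 1)[p].{\uparrow},\qquad \bar\alpha={\Uparrow}p\circ{\Uparrow}q,\qquad \bar\beta={\Uparrow}(p\circ q).$$

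The code $\bar x$ of a variable $x$ is a substitution unknown. The code $\bar u$ of a non-empty word is the composition of the codes of its symbols. The idea is that a closure can tell $\bar\alpha$ from $\bar\beta$, whereas both become $p\circ q$ when they are moved out of an abstraction.

A constraint $u=v$ is translated to $\mathtt 1[\bar u]=\mathtt 1[\bar v]$. In case (a), a constraint $|u|=|v|$ is translated to

$$\lambda(\mathtt 1[\bar u])=\lambda(\mathtt 1[\bar v]). \tag{1}$$

In case (b) we take instead a new substitution unknown $L$ for the constraint. For each of its two sides $w$ we take a new term unknown $B$ and the equations

$$B.(id\circ\bar w)=\mathtt 1[\bar w].(id\circ\bar w),\qquad (\lambda B).(id\circ L)=(\lambda\mathtt 1)[L].(id\circ L). \tag{2}$$

Let $h$ be a solution of $W$ in non-empty words, and put $\theta\bar x=\overline{h(x)}$. Modulo Clos, and also modulo AssEnv, $a[s]$ does not depend on the bracketing of the composition $s$. Hence the translations of the constraints $u=v$ hold. For each side $w$, the substitution $\theta\bar w$ is a composition of some ${\Uparrow}s_1,\dots,{\Uparrow}s_k$, where $s_1\circ\dots\circ s_k$ is $(p\circ q)^{|h(w)|}$ up to bracketing. By Abs,

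$$\lambda(\mathtt 1[{\Uparrow}s_1]\cdots[{\Uparrow}s_k])=(\lambda\mathtt 1)[s_1]\cdots[s_k].$$

In case (a) it follows that $\lambda(\mathtt 1[\theta\bar w])=(\lambda\mathtt 1)[(p\circ q)^{|h(w)|}]$, so (1) holds. In case (b), whenever $t$ is a composition of $t_1,\dots,t_k$, MapEnv and AssEnv give

$$a[t_1]\cdots[t_k].(id\circ t)=(a.id)\circ t=a[t].(id\circ t). \tag{3}$$

So (2) holds with $\theta B=\mathtt 1[{\Uparrow}s_1]\cdots[{\Uparrow}s_k]$ and $\theta L=(p\circ q)^{|h(w)|}$.

Conversely, an $R$-solution gives a solution in $\mathcal M$, by Proposition 3. In $\mathcal M$ we have $p=\alpha$, $q=\sharp$, $\bar\alpha=\sharp\alpha\sharp\sharp$ and $\bar\beta=\beta$. Put $h(x)=\pi\bar x$. Then $h(w)=\pi\bar w$ for every side $w$. As $\mathtt 1[\bar w]$ is the word $\bar w$, the constraints $u=v$ hold. Equation (1) says that $\|\bar u\|=\|\bar v\|$. In (2), the first equation gives $B=\bar w$, by Proposition 3. The right side of the second is $\alpha L$, which forces $\|B\|=\|L\|$. In both cases $|h(u)|=|h(v)|$.

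For the typed calculus, let $\iota$ be an atomic type, $\Gamma$ the context consisting of $\iota\to\iota$, and $\Delta=\iota.\Gamma$. Give $p$, $q$ and $L$ the sort $\Gamma\vdash\Gamma$, the codes the sort $\Delta\vdash\Delta$, and $B$ the sort $\Delta\vdash\iota$. The problem, the solution $\theta$ and the derivations above are then well typed. In the other direction, erasing the types from a typed solution gives an untyped one. ∎

*Remark 2.* This proof never replaces an index by a term, but it uses substitution unknowns. To do without them we return, as in [4], to second order unification.

**Proposition 5.** *For some signature consisting of a binary symbol $g$ and constants $c_1,\dots,c_m$, second order unification is undecidable even when all unknowns are unary function variables. A solution assigns to each unknown $F$ a term built from the signature and one variable $x$, and $F(t)$ is evaluated by substituting $t$ for $x$.*

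*Proof.* See Farmer [6]. An individual unknown can be replaced by $F(c_1)$ with $F$ new. ∎

**Proposition 6.** *If $R\subseteq\sigma$ contains App, Abs and VarCons, then simply typed $R$-unification is undecidable, even with term unknowns only.*

*Proof.* Let $T=\iota\to\iota$, and let $A_1,\dots,A_m$ be distinct types other than $\iota$. Regard each $F$ as an unknown of type $T$ in the context $T$. Translate terms by

$$\bar x=\mathtt 1,\quad \overline{c_i}=((\lambda_{A_i\to A_i}\lambda_\iota\mathtt 1)\ (\lambda_{A_i}\mathtt 1)),\quad \overline{g(t,u)}=((\lambda_T\lambda_T\mathtt 1)\ \bar t\ \bar u),\quad \overline{F(t)}=F[\bar t.id].$$

By Abs and VarCons, substitutions leave $\lambda\mathtt 1$ and $\lambda\lambda\mathtt 1$ unchanged. With App, an induction gives $\bar t[\bar u.id]=\overline{t\{x:=u\}}$ for $t$ without unknowns. So a solution of a second order problem gives an $R$-solution of its translation.

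For the converse, interpret a term in a context of length $n$ as a first order term over $g,c_1,\dots,c_m$ in the variables $x_1,\dots,x_n$. Interpret substitutions as tuples of such terms, and give $\mathtt 1$, $id$, $\uparrow$, cons, closure and composition their usual meaning. Let $(a\ b)$ be $g(a,b)$ if $a$ has type $T\to T$, and $b$ otherwise. Let $\lambda_Aa$ be $a[c.id]$, where $c=c_i$ if $A=A_i$ and $c=c_1$ for the other types.

Both sides of Abs denote $a[c.s]$, and the other rules are laws of first order substitution. So this is a model of $\sigma$. In it, $\overline{c_i}$ denotes $c_i$ and the code of $g$ acts as $g$. An $R$-solution of the translation therefore gives a solution of the second order problem. ∎

**Definition 4.** From here to Proposition 12, $R$ is a set of structural rules that does not contain both Abs and Clos, and $R_0=R\cap\{\text{Clos},\text{AssEnv}\}$.

We write $v*s$ for $v[s]$ or $v\circ s$, according to the sort of $v$, and associate $*$ to the left. A sort is *associative* if its rule $(v*s)*t\to v*(s\circ t)$ is in $R$. The symbols other than closure and composition are the *constructors*. Application, abstraction and cons are *active* when App, Abs and MapEnv, respectively, are in $R$. These three rules have the form

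$$c(v_1,\dots,v_m)*s\to c(v_1*s^c,\dots,v_m*s^c),$$

where $s^c$ is ${\Uparrow}s$ if $c$ is $\lambda$, and $s$ otherwise.

A *value* is an expression without unknowns, taken modulo $R_0$. Its *size* is its number of symbols, which $R_0$ preserves. An *atom* is a value whose top symbol is a constructor.

*Remark 3.* Read from right to left, $R_0$ is terminating and confluent. Its normal forms give the following facts.

- Constructors are injective on values and have disjoint ranges.
- Each value has the form $r*s_1*\dots*s_k$ with $k\ge0$, for a unique atom $r$, its *root*.
- In a non-associative sort the list $s_1,\dots,s_k$ is unique. In an associative sort it is unique if the $s_j$ are required to be atoms. In both cases $u*s=u'*s$ implies $u=u'$.
- Each substitution value $s$ is a composition of a unique list of atoms. If $v$ has an associative sort, $v*s$ depends on $s$ only through this list.

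**Proposition 7.** *The values form a model $\mathcal A_R$ of $R$ in which $*$ and the inactive constructors have their syntactic meaning, and each active constructor $c$ is interpreted by an operation $\hat c$ with the following property. For all $v_1,\dots,v_m$ there are values $u_i$ and $s_1,\dots,s_k$, with $k\ge0$, such that*

$$\hat c(v_1,\dots,v_m)=c(u_1,\dots,u_m)*s_1*\dots*s_k,\qquad v_i=u_i*s_1^c*\dots*s_k^c. \tag{4}$$

*If all the arguments of $c$ have associative sorts, one can take $k\le1$.*

*Proof.* Define $\hat c$ by induction on size. If there are $s$ and $u_1,\dots,u_m$ with $v_i=u_i*s^c$ for all $i$, put $\hat c(v_1,\dots,v_m)=\hat c(u_1,\dots,u_m)*s$. Otherwise put $\hat c(v_1,\dots,v_m)=c(v_1,\dots,v_m)$. We check that the choice of $s$ and of the $u_i$ does not matter.

- Suppose that some argument has a non-associative sort, as is the case when $c$ is $\lambda$. This argument determines $s^c$, hence $s$, hence all the $u_i$.
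- Suppose that all arguments have associative sorts. Then so does the result. Write each $v_i$ as its root followed by a list of atoms, and let $z$ be the longest common suffix of these lists. By induction, every choice gives the value obtained by removing $z$ from the arguments, applying $c$, and appending $z$. A non-empty $z$ can be composed into one substitution, so $k\le1$.

Property (4) follows from the definition. As $\mathtt 1$ is an atom, ${\Uparrow}s$ keeps its syntactic meaning in $\mathcal A_R$. So the rules of the active constructors hold by the definition of $\hat c$. The rules of $R_0$ hold for all values. ∎

**Proposition 8.** *For $R=\{\text{App},\text{MapEnv},\text{AssEnv}\}$, $R$-unification is undecidable.*

*Proof.* We use Proposition 2. By adding and identifying variables, we may assume that each constraint has one of the four forms below. The variables $x,y,z$ become term unknowns $X,Y,Z$, and $S$ is a new unknown for each constraint.

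$$\begin{array}{l@{\qquad}l}
x=\alpha & X=\mathtt 1[id][{\uparrow}]\\
x=\beta & X=\mathtt 1[id\circ{\uparrow}]\\
x=yz & (X\ Z).(id\circ S)=((Y\ \mathtt 1).id)\circ S\\
|x|=|y| & X.(id\circ S)=(\mathtt 1.id)\circ S,\quad Y.(id\circ S)=(\mathtt 1.id)\circ S
\end{array}$$

Take a solution in non-empty words. In the word assigned to $x$, replace each $\alpha$ by the two entries $id,{\uparrow}$ and each $\beta$ by the single entry $id\circ{\uparrow}$. This gives a list $t_1,\dots,t_k$, and we put $\theta X=\mathtt 1[t_1]\cdots[t_k]$. If $x=yz$ and $t_1,\dots,t_k$ is now the list of $z$, App gives $(\theta X\ \theta Z)=(\theta Y\ \mathtt 1)[t_1]\cdots[t_k]$. By (3), the third equation holds with $\theta S=t_1\circ\dots\circ t_k$. If $x$ and $y$ both have length $l$, the last two equations hold by (3) with $\theta S=(id\circ{\uparrow})^l$.

Conversely, an $R$-solution gives a solution in $\mathcal A_R$. Suppose that $r$ is an atom and that $v.(id\circ s)=(r.id)\circ s$ holds in $\mathcal A_R$. The right side has root $r.id$. Applying (4) to the left side and comparing the lists of atoms, we get $v=r[t_1]\cdots[t_k]$ with $t_1\circ\dots\circ t_k=s$.

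In the third equation, $(Y\ \mathtt 1)$ denotes an atom, because $\mathtt 1$ is one. So $(X\ Z)$ denotes $(Y\ \mathtt 1)[t_1]\cdots[t_k]$. The sort of terms is not associative, so (4) gives

$$X=Y[t_1]\cdots[t_k],\qquad Z=\mathtt 1[t_1]\cdots[t_k].$$

Let $e(t)$ be the number of occurrences of $id$ in the list of atoms of $t$. Put $\psi(id\circ{\uparrow})=\beta$, and $\psi(t)=\alpha^{e(t)}$ for every other $t$. If $X=r[t_1]\cdots[t_k]$ with $r$ an atom, put $h(x)=\psi(t_1)\cdots\psi(t_k)$. Then $h$ satisfies the constraints of the first three forms. For the fourth, $|h(x)|=e(S)=|h(y)|$. ∎

**Definition 5.** A problem is *flat* if each equation has the form $X=Y*S$ or $X=c(Y_1,\dots,Y_m)$, where $c$ is a constructor, $m\ge 0$, and the capital letters are unknowns of the appropriate sorts. Any problem can be made flat by naming its subexpressions and identifying the names of the two sides of each equation.

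An *unfolding* of a flat problem replaces each equation $X=c(Y_1,\dots,Y_m)$ in which $c$ is active by

$$X=c(U_1,\dots,U_m)*S_1*\dots*S_k,\qquad Y_i=U_i*S_1^c*\dots*S_k^c\quad(1\le i\le m).$$

The $U_i$ and $S_j$ are new unknowns, and $k\ge0$ may depend on the equation. The *depth* of the unfolding is the largest $k$ used.

*Remark 4.* An $R_0$-solution of an unfolding of $P$ is an $R$-solution of $P$. Conversely, if $P$ has an $R$-solution, then it has a solution in $\mathcal A_R$, and by (4) some unfolding has an $R_0$-solution. To decide $R$-unification it is thus enough to decide $R_0$-unification and to bound the depth.

**Proposition 9.** *Solvability of finite sets of equations is decidable for one-sorted terms built from one associative binary symbol and free symbols of arbitrary arities.*

*Proof.* See Baader and Schulz [2], who build on Makanin's algorithm [10]. ∎

**Proposition 10.** *$R_0$-unification is decidable.*

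*Proof.* If $R_0$ is empty, this is syntactic unification. Otherwise let $P$ be flat. We translate it to a problem $P'$ as in Proposition 9. Closed terms of that theory are non-empty words, whose letters are free symbols applied to words. Composition is read as concatenation. So is closure if Clos is in $R_0$. All other symbols are free.

*Suppose that AssEnv is in $R_0$.* A solution of $P$ clearly gives one of $P'$. Conversely, we decode each word both as a term and as a substitution:

$$\mathsf T(\ell_1\cdots\ell_k)=\mathsf t(\ell_1)[\mathsf s(\ell_2)]\cdots[\mathsf s(\ell_k)],\qquad \mathsf S(\ell_1\cdots\ell_k)=\mathsf s(\ell_1)\circ\dots\circ\mathsf s(\ell_k).$$

If the top symbol of the letter $\ell$ builds terms, $\mathsf t(\ell)$ is this symbol applied to the arguments of $\ell$, decoded at the required sorts. Otherwise $\mathsf t(\ell)=\mathtt 1$. The substitution $\mathsf s(\ell)$ is defined in the same way, with default $id$. Decoding commutes with every operation modulo $R_0$, so it maps closed solutions of $P'$ to solutions of $P$.

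*Suppose that $R_0=\{\text{Clos}\}$.* We guess which unknowns have equal values, and identify them. Composition and the constructors of substitutions are now injective with disjoint ranges. So after a correct guess no substitution unknown is the left side of two different equations. We discard the guesses that violate this condition. In $P'$ we use a separate free symbol $\mathrm{cons}_Z$ for each substitution unknown $Z$, and translate $X=Y.Z$ to $X=\mathrm{cons}_Z(Y,Z)$.

A solution of $P$ with pairwise distinct values gives a solution of $P'$. Indeed, translate an atom $a.s$ with $\mathrm{cons}_Z$ if $s$ is the value of $Z$, and with one further symbol if $s$ is not the value of an unknown.

Conversely, let $\eta$ be a closed solution of $P'$. We decode as before, with two changes.

- If $X=Y\circ Z$ is in $P$, we put $\theta X=\theta Y\circ\theta Z$. For every other unknown, $\theta X$ is $\mathsf T(\eta X)$ or $\mathsf S(\eta X)$, according to its sort.
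- We put $\mathsf s(\mathrm{cons}_Z(u,w))=\mathsf T(u).\theta Z$ if $w=\eta Z$. The other cons letters are sent by $\mathsf s$ to $id$.

This is a well-founded recursion on the size of words. By induction, for each substitution unknown $X$, the list of atoms of $\theta X$ is the image under $\mathsf s$ of the list of letters of $\eta X$. So the equations $X=Y[S]$ hold modulo Clos. The other equations hold by construction, since each substitution unknown is the left side of at most one of them. ∎

**Proposition 11.** *Suppose that $R$ contains Clos but not Abs, or that $R=\{\text{MapEnv},\text{AssEnv}\}$. Let $P$ be a flat problem with at most $n$ equations and at most $n$ unknowns, where $n\ge1$. If $P$ has an $R$-solution, then some unfolding of depth at most $2n$ has an $R_0$-solution.*

*Proof.* Take the solution $\theta$ of an unfolding given by Proposition 7. We have $k\le1$ for every equation, except when it is a cons equation, cons is active, and exactly one sort is non-associative. Assume that we are in this situation, and call the values of the non-associative sort *stacks*. We shorten stacks by composing consecutive entries.

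Define a map $b$ on stacks. If stacks are terms, $b$ is the identity. If they are substitutions, put

$$b(id)=id,\qquad b({\uparrow})={\uparrow},\qquad b(a.s)=b(s),\qquad b(s\circ t)=b(s)\circ t.$$

In both cases $b(v*s)=b(v)*s$. Let $V$ be the set of stacks that $\theta$ assigns to the unknowns of $P$ and to the $U_i$. It has at most $2n$ elements. A stack $v$ is *marked* if $b(v)\in b(V)$. The *prefixes* of a stack $r*s_1*\dots*s_k$ with root $r$ are the stacks $r*s_1*\dots*s_j$ for $0\le j\le k$. Their images under $b$ have distinct sizes, so at most $2n$ of them are marked.

Define a map $\rho$ on values, by induction on size.

- On atoms, $\rho(c(v_1,\dots,v_m))=c(\rho v_1,\dots,\rho v_m)$.
- In the associative sort, $\rho(r*s_1*\dots*s_k)=\rho r*\rho s_1*\dots*\rho s_k$ when $r$ and the $s_j$ are atoms.
- Let $v$ be a marked stack that has a marked proper prefix. Let $u$ be the longest one, and write $v=u*s_1*\dots*s_j$. Then $\rho v=\rho u*(\rho s_1\circ\dots\circ\rho s_j)$, with the composition bracketed to the left.
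- For every other non-atomic stack, $\rho(u*s)=\rho u*\rho s$.

By induction, the list of atoms of a substitution $\rho s$ is the image under $\rho$ of that of $s$. Hence $\rho(v*s)=\rho v*\rho s$ whenever $v$ has the associative sort. The same equality holds when $v$ and $v*s$ are marked stacks. So $\rho\theta$ satisfies all the equations of the unfolding that do not come from a cons equation.

For a cons equation, the values given by $\theta$ satisfy

$$x=(u_1.u_2)*s_1*\dots*s_k,\qquad y_i=u_i*s_1*\dots*s_k\quad(i=1,2).$$

Exactly one $u_i$ is a stack. For this $i$, call a position $j$ marked if $u_i*s_1*\dots*s_j$ is marked. Positions $0$ and $k$ are marked. If $x$ is a stack too, the corresponding prefixes of $x$ are marked at the same positions, because $b(u_1.u_2)=b(u_2)$.

Cut $s_1,\dots,s_k$ at the marked positions into $l<2n$ blocks. Let $t_1,\dots,t_l$ be the compositions of the images of these blocks under $\rho$. Then

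$$\rho x=(\rho u_1.\rho u_2)*t_1*\dots*t_l,\qquad \rho y_i=\rho u_i*t_1*\dots*t_l\quad(i=1,2).$$

For stacks this is the definition of $\rho$, and in the other sort it follows from associativity. We can therefore unfold this equation with $l$ in place of $k$. ∎

**Proposition 12.** *Suppose that $R$ does not contain Clos, and does not contain both MapEnv and AssEnv. Let $P$ and $n$ be as in Proposition 11. If $P$ has an $R$-solution, then some unfolding of depth at most $n(n+2)3^n$ has an $R_0$-solution.*

*Proof.* The structural rules terminate [3]. The only possible critical pair of $R$ is that of AssEnv with itself, and it is joinable. So $R$ is confluent. Let $N(v)$ be the size of the $R$-normal form of $v$. No rule of $R$ decreases size, so $N(f(v_1,\dots,v_m))>N(v_i)$ for every symbol $f$.

The arguments and results of active constructors all have non-associative sorts. Call a value $v=c(u_1,\dots,u_m)*s_1*\dots*s_k$ *active* if $c$ is active, and define its *components* by

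$$v^{(i)}=u_i*s_1^c*\dots*s_k^c.$$

Then $v$ equals $c(v^{(1)},\dots,v^{(m)})$ modulo $R$, and the roots of the components are smaller than the root of $v$. Let $\theta$ be a solution of $P$ in $\mathcal A_R$. If $X=c(Y_1,\dots,Y_m)$ is in $P$ and $c$ is active, then by (4) the components of $\theta X$ are the $\theta Y_i$.

We build a finite set $E$ of values of the form $u*s$ in non-associative sorts, and call $s$ the *label* of such a value. Let $L$ consist of $\uparrow$ and the values of the substitution unknowns of $P$. At the start, $E$ contains those of the following values whose sort is non-associative:

- the values $\theta X$, for the equations $X=Y*S$ of $P$;
- the values $({\Uparrow}^js)\circ{\uparrow}$, for $s\in L$ and $0\le j<n$.

So $|E|\le n(n+2)$, and all labels are in $L$.

Now treat each equation $X=c(Y_1,\dots,Y_m)$ with $c$ active, in order of non-increasing size of the root of $\theta X$. Write $\theta X=w*s_1*\dots*s_k$, with $k$ maximal such that the $k$ values $w*s_1*\dots*s_j$, for $1\le j\le k$, are in $E$. Then $w\notin E$ and $k\le|E|$. Add to $E$ the components of these $k$ values. Their labels are the $s_j^c$.

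Each step at most triples $|E|$, so every $k$ is within the stated bound. The values added at this step or later have smaller roots than $w$, so $w$ never enters $E$. After $l$ steps, all labels have the form ${\Uparrow}^js$ with $s\in L$ and $j\le l$. Hence, for each $s_j$ met in the construction, either $s_j\circ{\uparrow}\in E$ or the sort of substitutions is associative.

With the final set $E$, define $\rho$ by induction on $N$.

- If $v$ is active and $v\notin E$, then $\rho v=c(\rho v^{(1)},\dots,\rho v^{(m)})$.
- On the other atoms, $\rho$ commutes with the top constructor.
- In all other cases, $\rho(u*s)=\rho u*\rho s$.

The last clause is unambiguous. In a non-associative sort the decomposition is unique, and in an associative sort no value is active, so $\rho$ acts atom by atom.

The assignment $\rho\theta$ satisfies the equations $X=Y*S$ and the equations with an inactive constructor. For an equation with an active constructor, the construction gives

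$$\rho\theta X=c(\rho w^{(1)},\dots,\rho w^{(m)})*\rho s_1*\dots*\rho s_k,\qquad \rho\theta Y_i=\rho w^{(i)}*\rho(s_1^c)*\dots*\rho(s_k^c).$$

Moreover $\rho({\Uparrow}s_j)=\mathtt 1.\rho(s_j\circ{\uparrow})={\Uparrow}\rho s_j$. So we have an $R_0$-solution of the unfolding that uses these numbers $k$. ∎

**Proposition 13.** *Unification modulo any one of the seven non-structural rules is decidable.*

*Proof.* This is an instance of Hullot's basic narrowing [9]. The rule $l\to r$ decreases size and has no critical pair, so it is terminating and confluent. Its right side is a variable or $id$. Thus a symbol applied to normal arguments is either normal or reaches its normal form in one step at the top.

In a flat problem, we choose for each equation $X=e$ either to keep it or to replace it by $e=l'$ and $X=r'$, where $l'\to r'$ is a fresh copy of the rule. A normal solution of the problem extends to a syntactic solution for one of these finitely many choices. Conversely, a syntactic solution for any choice solves the problem. ∎

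**Corollary 1.** *Let $R$ be any set of structural rules. Untyped $R$-unification, with unknowns of both sorts, is undecidable if and only if*

- *$R$ contains Abs and Clos, or*
- *$R$ contains MapEnv, AssEnv and at least one of App and Abs, but not Clos.*

*Proof.* These eleven sets are covered by Propositions 4 and 8. Each of the other twenty-one satisfies the hypothesis of Proposition 11 or of Proposition 12. By Remark 4, it is then enough to apply Proposition 10 to finitely many unfoldings. ∎

**Corollary 2.** *For untyped problems with unknowns of both sorts, the least number of rules of $\sigma$ modulo which unification is undecidable is two.*

*Proof.* Abs and Clos suffice, by Proposition 4. Corollary 1 and Proposition 13 cover all the sets with at most one rule. ∎

*Remark 5.* Decidability is not monotone in the set of rules. Unification is decidable modulo MapEnv and AssEnv. It becomes undecidable when App is added, decidable again when Clos is added next, and undecidable again when Abs is added last.

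The closest earlier result is Dowek's theorem [4], whose proof uses $\sigma$ to carry out second order substitution. Proposition 6 refines that argument. Propositions 4 and 8 show a different source of undecidability: the laws that merely move substitutions around can already compare the lengths of words. Both depend on the recent theorem of [7]. On the decidable side, App alone is one-sided distributivity, treated by Tidén and Arnborg [11], and AssEnv alone is essentially Proposition 9. The five structural rules are those that George and Stark [8] use, under the name $\sigma_{\min}$, in a matching tactic for Autosubst. That tactic applies them from right to left, as Proposition 7 does. By Corollary 1, no extension of it can decide unification modulo these rules.

Our decidability proofs concern the untyped calculus only. We have not classified all the sets that contain non-structural rules, and we do not know whether three rules are needed in Proposition 6. We conjecture that they are.
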